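\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand\RE{\mathbb{R}}
\newcommand\MM{\mathcal{M}}

\title{Popov's criterion and Kalman's conjecture\\ for multistable and oscillatory Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circle criterion, read on a line $\Re s=-\lambda<0$ with $p$ poles on its right, implies convergence of the bounded solutions of a Lur'e system if $p=1$, and the Poincar\'e--Bendixson property if $p=2$. We ask whether the sharper tests of absolute stability survive the same shift. The plant is minimal and strictly proper, and the nonlinearity is scalar, time-invariant, $C^1$ and slope-restricted. For $p=1$, the shifted Popov and off-axis circle criteria imply convergence of bounded solutions in every order. The analogue of Kalman's conjecture is true up to order three and false in order four. For $p=2$, all three statements fail in order three: a horseshoe occurs with a monotone nonlinearity and an arbitrarily wide spectral gap.
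\end{abstract}

\section{Introduction}

Absolute stability theory offers a hierarchy of tests for a linear system in feedback with a static nonlinearity. The circle criterion allows the nonlinearity to vary in time. Time invariance leads to (i) the criterion of Popov \cite{popov}; (ii) the off-axis circle criterion and other multiplier tests \cite{brockett,cho,yakubovich,zames}; and (iii) Barabanov's theorem \cite{barabanov} that Kalman's conjecture \cite{kalman} holds up to order three, where it is therefore enough to check constant gains. The conjecture fails in order four \cite{bernat}.

Miranda-Villatoro, Forni and Sepulchre \cite{mfs} carried the circle criterion beyond the stability of an equilibrium. They read it on a shifted line $\Re s=-\lambda$ that leaves $p$ poles on its right, and conclude that the feedback system is $p$-dominant \cite{forni}. This property, close to the one studied by Smith \cite{smith}, forces bounded solutions to converge if $p=1$ and excludes chaos if $p=2$. They also note that $p$-dominance of every constant-gain loop in the sector is a necessary condition, and relate this to Kalman's conjecture.

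The present paper asks whether the rest of the hierarchy can be shifted as well. Does Popov's inequality on the shifted line restrict the asymptotic behavior in the way the circle criterion does? Up to which order is it enough to check constant gains?

The answer separates multistability from oscillation, as summarized in Table \ref{tab}. For $p=1$, all of (i)--(iii) survive, with the multipliers of Section \ref{sec:phases} in (ii), although the feedback system need not be $1$-dominant. For $p=2$, they all fail in the lowest order that is not planar.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Circle & Popov and off-axis & Least order of a counterexample\\
 & criterion & circle criteria & to Kalman's conjecture\\
\hline
$p=0$, $\lambda=0$ & valid & valid \cite{popov,cho} & $4$ \cite{barabanov,bernat}\\
$p=1$, $\lambda>0$ & valid \cite{mfs} & valid (Corollary \ref{cor:popov}) & $4$ (Theorems \ref{th:three}, \ref{th:four})\\
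$p=2$, $\lambda>0$ & valid \cite{mfs} & false (Theorem \ref{th:chaos}) & $3$ (Theorem \ref{th:chaos})\\
\hline
\end{tabular}
\caption{Tests on the line $\Re s=-\lambda$. The conclusion sought is global stability for $p=0$, convergence of bounded solutions for $p=1$, and simple limit sets for $p=2$.}
\label{tab}
\end{table}

The positive results are not obtained by differential analysis. The classical multipliers do not preserve incremental positivity \cite{kulkarni,heath}, and the robustness margins for dominant Lur'e systems in \cite{padoan} rest on the circle criterion. Convergence with several equilibria is also studied through $2$-contraction \cite{ofir} and through the dichotomy criteria of \cite{barabanov82,leonov}, which use multipliers on the imaginary axis. Our main tool connects dominance with the latter theory: when there is a single dominant pole, a multiplier on the shifted line can be traded for a different one on the imaginary axis. The chaotic example uses the square-root singularity of grazing impacts, found by Nordmark \cite{nordmark}.

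Section \ref{sec:pointwise} states the shifted conditions. Section \ref{sec:multipliers} proves the multiplier criterion for $p=1$, and Section \ref{sec:kalman} settles Kalman's conjecture in that case. Section \ref{sec:chaos} treats $p=2$. Some open questions close the paper.

{\small\textbf{Notation.} We write $\Omega_\lambda:=\{s\in\mathbb{C}\mid\Re s>-\lambda\}$ and $D:=d/dt$. A polynomial is Hurwitz if its roots have negative real parts. Boundedness and limit sets of solutions refer to $t\to+\infty$.}

\section{Dominance and pointwise dominance}\label{sec:pointwise}

Throughout the paper we consider
\begin{equation}\label{eq:lure}
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-\varphi(y),\qquad x\in\RE^n,\quad u,y\in\RE,
\end{equation}
where $(A,B,C)$ is minimal, $\varphi$ is $C^1$, and $K_1\le\varphi'\le K_2$ for real constants $K_1<K_2$. The transfer function is $G=m/d$, with $m,d$ coprime, $d$ monic of degree $n$, and $\deg m<n$. We set
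\[
\chi_k(s):=d(s)+k\,m(s)=\det(sI-A+kBC),\qquad
Z:=\frac{1+K_2G}{1+K_1G}=\frac{\chi_{K_2}}{\chi_{K_1}} .
\]
By controllability, we may take as state $(\xi,\dot\xi,\dots,\xi^{(n-1)})$, where
\begin{equation}\label{eq:flat}
u=d(D)\xi,\qquad y=m(D)\xi .
\end{equation}

The system is \emph{strictly $p$-dominant with rate} $\lambda\ge0$ if there are $\varepsilon>0$ and a constant symmetric matrix $P$, with $p$ negative and $n-p$ positive eigenvalues, such that $J^\top P+PJ+2\lambda P\le-\varepsilon I$ for every Jacobian $J=A-\varphi'(y)BC$. Every bounded solution then converges to an equilibrium if $p=1$. If $p=2$, its limit set is \emph{simple}: an equilibrium, a set of equilibria with connecting arcs, or a periodic orbit \cite{forni,mfs}. The counterpart of Kalman's hypothesis is the following.

\begin{definition}
The system \eqref{eq:lure} is \emph{pointwise $p$-dominant with rate} $\lambda\ge0$ if, for every $k\in[K_1,K_2]$, the polynomial $\chi_k$ has $p$ roots in $\Omega_\lambda$ and none on its boundary.
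\end{definition}

The polynomials $\chi_k$ are the convex combinations of $\chi_{K_1}$ and $\chi_{K_2}$. Hence pointwise dominance implies
\begin{equation}\label{eq:avoid}
Z(j\omega-\lambda)\in\mathbb{C}\setminus(-\infty,0]\qquad\text{for all }\omega\in\RE .
\end{equation}
The circle criterion of \cite{mfs} gives strict $p$-dominance if, in addition, $\Re Z(j\omega-\lambda)>0$ for all $\omega$. We consider two relaxations of it.

\begin{definition}
The \emph{Popov condition} of degree $p$ and rate $\lambda$ holds if $[K_1,K_2]=[0,K]$, if $G$ has $p$ poles in $\Omega_\lambda$ and none on its boundary, and if for some $\theta\in\RE$
\begin{equation}\label{eq:popov}
\frac1K+\Re\{(1+j\theta\omega)G(j\omega-\lambda)\}>0\qquad\text{for all }\omega\in\RE .
\end{equation}
The \emph{off-axis circle condition} holds if \eqref{eq:lure} is pointwise $p$-dominant with rate $\lambda$ and, for some $|\alpha|<\pi/2$,
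\begin{equation}\label{eq:off}
\Re\{e^{j\alpha}Z(j\omega-\lambda)\}>0\qquad\text{for all }\omega\ge0 .
\end{equation}
\end{definition}

Inequality \eqref{eq:popov} gives $\Re\{(1+j\theta\omega)(1+kG(j\omega-\lambda))\}>0$ for every $k\in[0,K]$. No root of $\chi_k$ can then meet the boundary of $\Omega_\lambda$. Thus the Popov condition also implies pointwise $p$-dominance.

\section{Multipliers for one dominant pole}\label{sec:multipliers}

\subsection{Multipliers and their phases}\label{sec:phases}

Let $\MM$ be the set of nonzero rational functions
\begin{equation}\label{eq:M}
M(s)=c_0+\theta s-\kappa s^2+\sum_{i\ge1}\frac{c_i\,s}{s+t_i},
\qquad c_0,c_i,\kappa\ge0,\quad\theta\in\RE,\quad t_i\in\RE\setminus\{0\},
\end{equation}
where the sum is finite. This set combines the multipliers of Popov and Yakubovich \cite{popov,yakubovich} with causal and anticausal multipliers of RL type \cite{brockett,zames}. The term $c_0$ refers to a particular equilibrium, so it cannot be used on the imaginary axis when there are several. We therefore write $\MM_0$ for the subset with $c_0=0$.

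A \emph{profile} is a step function $\nu:(0,\infty)\to\{-1,0,1\}$ with finitely many jumps. For $\Im s>0$, put
\[
\psi_\nu(s):=\int_0^\infty\nu(t)\,\frac{\Im s}{|s+t|^2}\,dt .
\]
This function is harmonic, and $|\psi_\nu(s)|\le\arg s$. The next lemma is the classical exponential representation of rational Pick functions.

\begin{lemma}\label{lem:phase}
Every $M\in\MM$ has a profile $\nu$ such that
\begin{equation}\label{eq:phase}
M(j\omega)=|M(j\omega)|\,e^{j\psi_\nu(j\omega)}\ne0\qquad\text{for all }\omega>0 .
\end{equation}
Conversely, every profile satisfies \eqref{eq:phase} for some $M\in\MM$. If $\nu\neq0$ near $t=0$, one can take $M\in\MM_0$.
\end{lemma}

\begin{proof}
By partial fractions, $M\in\MM$ if and only if $N:=M/s$ is a nonzero real rational function with $\Im N\le0$ in the upper half-plane. Such an $N$ has no zeros there. Its argument, taken in $[-\pi,0]$, is the Poisson integral of its boundary values:
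\begin{equation}\label{eq:poisson}
\arg N(s)=-\int_E\frac{\Im s}{|s-t|^2}\,dt,\qquad E:=\{t\in\RE\mid N(t)<0\}.
\end{equation}
Hence \eqref{eq:phase} holds with $\nu(t)=1-\mathbf 1_E(t)-\mathbf 1_E(-t)$.

Given $\nu$, let $E$ be the interior of the closure of $\{t>0\mid\nu(t)=-1\}\cup\{t<0\mid\nu(-t)\le0\}$. To a component $(a,b)$, $(-\infty,b)$, $(a,\infty)$ or $\RE$ of $E$, assign the factor $(s-a)/(s-b)$, $1/(s-b)$, $a-s$ or $-1$, respectively. The product $N$ of these factors has the argument \eqref{eq:poisson}. So $M=sN$ belongs to $\MM$ and satisfies \eqref{eq:phase}. If $\nu\ne0$ near $0$, then $0$ is not an endpoint of $E$, and $M(0)=0$.
\end{proof}

\subsection{From the shifted line to the imaginary axis}

\begin{theorem}[Transfer of multipliers]\label{th:transfer}
Let \eqref{eq:lure} be pointwise $1$-dominant with rate $\lambda>0$. Suppose that some $M\in\MM$ satisfies
\begin{equation}\label{eq:shifted}
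\Re\{M(j\omega)Z(j\omega-\lambda)\}\ge0\qquad\text{for all }\omega>0 .
\end{equation}
Then some $\tilde M\in\MM_0$ satisfies $\Re\{\tilde M(j\omega)Z(j\omega)\}>0$ for all $\omega>0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:transfer}]
The dominant root is unique, hence real. So
\begin{equation}\label{eq:factor}
\chi_{K_i}(s-\lambda)=(s-\rho_i)\,q_i(s),\qquad\rho_i>0,\quad q_i\text{ monic and Hurwitz},\quad i=1,2 .
\end{equation}
Since $m$ and $d$ are coprime, $\rho_1\ne\rho_2$. Let $\sigma:=\operatorname{sign}(\rho_2-\rho_1)$.

On the quadrant $\{\Re s>0,\ \Im s>0\}$, define the branch $\vartheta(s)$ of $\arg Z(s-\lambda)$ by adding and subtracting the principal arguments of the linear factors in \eqref{eq:factor}. It is bounded and harmonic. It is continuous up to the boundary, except at $\rho_1$ and $\rho_2$. On $[0,\infty)$ the factors $q_i$ contribute nothing, so $\vartheta=\sigma\pi$ between $\rho_1$ and $\rho_2$, and $\vartheta=0$ elsewhere. On the imaginary axis, $\vartheta(0)=0$ and \eqref{eq:avoid} give $|\vartheta|<\pi$.

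Let $\nu$ be a profile of $M$. On the imaginary axis we have $|\vartheta+\psi_\nu|<3\pi/2$, so \eqref{eq:shifted} means that $|\vartheta+\psi_\nu|\le\pi/2$ there. Consider the bounded harmonic function
\[
U(s):=\sigma\big(\vartheta(s)+\psi_\nu(s)\big)+\arg s .
\]
Its values on the imaginary axis lie in $[0,\pi]$. Its values on the real axis are $0$ and $\pi$, and both occur. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points. It gives $0<U<\pi$ in the open quadrant.

We evaluate this at $s=\lambda+j\omega$, $\omega>0$, where
\[
\frac\pi2-\arg s=\int_0^\lambda\frac{\omega\,dt}{\omega^2+t^2},\qquad
\psi_\nu(s)=\int_\lambda^\infty\nu(t-\lambda)\frac{\omega\,dt}{\omega^2+t^2}.
\]
The inequality $|U-\pi/2|<\pi/2$ becomes $|\vartheta(\lambda+j\omega)+\psi_{\tilde\nu}(j\omega)|<\pi/2$, with the profile
\begin{equation}\label{eq:newprofile}
\tilde\nu(t):=\begin{cases}-\sigma,&0<t\le\lambda,\\ \nu(t-\lambda),&t>\lambda .\end{cases}
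\end{equation}
Now $\vartheta(\lambda+j\omega)$ is an argument of $Z(j\omega)$, which is finite and nonzero. Lemma \ref{lem:phase} applied to $\tilde\nu$ provides $\tilde M$.
\end{proof}

\begin{remark}
For $M=1$, the profile \eqref{eq:newprofile} is that of $\tilde M(j\omega)=\omega^2-j\sigma\lambda\omega$. The circle criterion for $1$-dominance therefore implies a frequency inequality of Yakubovich's type \cite{yakubovich} on the imaginary axis. For $p=2$ the proof breaks down, because $Z(s-\lambda)$ may have zeros and poles inside the quadrant.
\end{remark}

\subsection{Convergence of bounded solutions}

Once the multiplier is on the imaginary axis, convergence follows along the lines of the classical dichotomy criteria \cite{leonov}, with the inequality of Zames and Falb \cite{zames}. We give the argument in full.

\begin{theorem}[Multiplier criterion]\label{th:main}
Let \eqref{eq:lure} be pointwise $1$-dominant with rate $\lambda>0$, and let \eqref{eq:shifted} hold for some $M\in\MM$. Then every bounded solution converges to an equilibrium.
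\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\tilde M$ from Theorem \ref{th:transfer} and write it as in \eqref{eq:M}, with $c_0=0$. The even continuous function
\[
\Pi(\omega):=\Re\big\{\tilde M(j\omega)\chi_{K_2}(j\omega)\overline{\chi_{K_1}(j\omega)}\big\}
\]
is positive for $\omega\ne0$. The functions $f(y):=\varphi(y)-K_1y$ and $g(y):=K_2y-\varphi(y)$ are nondecreasing. By \eqref{eq:flat}, $f(y)=-\chi_{K_1}(D)\xi$ and $g(y)=\chi_{K_2}(D)\xi$. Fix a bounded solution. Then $\xi,\dots,\xi^{(n+1)}$ are bounded.

\underline{An integral bound}. Let $\gamma$ be smooth, with $\gamma=0$ on $(-\infty,0]$ and $\gamma=1$ on $[1,\infty)$. For $T\ge3$ put
\[
\xi_T(t):=\gamma(t)\gamma(T-t)\xi(t),\qquad f_T:=-\chi_{K_1}(D)\xi_T,\qquad g_T:=\chi_{K_2}(D)\xi_T .
\]
The functions $f_T,g_T$ and their derivatives are bounded uniformly in $T$. They vanish outside $[0,T]$ and equal $f(y),g(y)$ on $[1,T-1]$. Moreover, $t_i/(j\omega+t_i)$ is the Fourier transform of the probability density $h_i(\tau):=|t_i|e^{-t_i\tau}\mathbf 1_{\{t_i\tau>0\}}$. Parseval's identity gives
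\begin{equation}\label{eq:parseval}
\begin{split}
-\frac1{2\pi}\int\Pi\,|\hat\xi_T|^2d\omega={}&\theta\int f_T\dot g_T\,dt+\kappa\int\dot f_T\dot g_T\,dt\\
&+\sum_ic_i\int h_i(\tau)\int f_T(t)\big(g_T(t)-g_T(t-\tau)\big)\,dt\,d\tau .
\end{split}
\end{equation}
Let $\Psi$ be a primitive of $fg'$. On $[1,T-1]$ the first integrand on the right is $D\Psi(y)$, and the second is $f'(y)g'(y)\dot y^2\ge0$. For the last term, monotonicity gives
\[
f(y)\big(g(y)-g(v)\big)\ge\Psi(y)-\Psi(v)\qquad\text{for all }y,v\in\RE .
\]
Both $t$ and $t-\tau$ lie in $[1,T-1]$, except for $t$ in a subset of $[0,T]$ of measure at most $2+|\tau|$. The integral of $\Psi(y(t))-\Psi(y(t-\tau))$ over the remaining interval is $O(|\tau|)$. Hence the inner integral is at least $-c(1+|\tau|)$, with $c$ independent of $T$. The right-hand side of \eqref{eq:parseval} is therefore bounded below, and $\sup_T\int\Pi|\hat\xi_T|^2d\omega<\infty$.

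\underline{The limit set}. Let $h$ be a Schwartz function whose Fourier transform has compact support in $\RE\setminus\{0\}$. Then $|\hat h|^2$ is at most a multiple of $\Pi$, so $\|h*\xi_T\|_2$ is bounded. By Fatou's lemma, $h*(\gamma\xi)\in L^2$. This function is uniformly continuous, so it tends to zero. A solution $\bar\xi$ in the limit set is a locally uniform limit of translates of $\xi$, and so $h*\bar\xi=0$ for all such $h$. The Fourier transform of $\bar\xi$ is then supported at the origin. Thus $\bar\xi$ is a bounded polynomial, that is, a constant. Being connected, the limit set has the form $\{(\xi,0,\dots,0)\mid\xi\in J\}$, where $J$ is a compact interval on which $d(0)\xi+\varphi(m(0)\xi)=0$.

\underline{A single equilibrium}. Suppose that $J$ is not a point. Coprimality forces $m(0)\ne0$. Then $\varphi(y)=ky$ on $m(0)J$, where $k=-d(0)/m(0)\in[K_1,K_2]$. By pointwise $1$-dominance, $\chi_k(s)=s\,q(s)$ with $q(0)\neq0$. The function $\ell:=q(D)\xi/q(0)$ satisfies
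\[
\ell-\xi\to0,\qquad y-m(0)\ell\to0,\qquad q(0)\,\dot\ell=ky-\varphi(y).
\]
So, for large $t$, we have $\dot\ell=0$ whenever $\ell$ lies in the middle third of $J$. This is impossible, since $\ell$ accumulates at both ends of $J$.
\end{proof}

\subsection{The Popov and off-axis circle criteria}

\begin{corollary}\label{cor:popov}
Suppose that the Popov condition or the off-axis circle condition holds with degree $1$ and rate $\lambda>0$. Then every bounded solution of \eqref{eq:lure} converges to an equilibrium.
\end{corollary}

\begin{proof}
The Popov condition gives \eqref{eq:shifted} with $M=1+\theta s$.

Under \eqref{eq:off} we approximate a constant phase, as Cho and Narendra do \cite{cho}. The principal argument $\vartheta(j\omega)$ of $Z(j\omega-\lambda)$ tends to $0$ as $\omega\to0$ and as $\omega\to\infty$. Hence there is $\delta>0$ such that $|\alpha|$ and $|\vartheta(j\omega)+\alpha|$ are at most $\pi/2-2\delta$ for all $\omega>0$. Let $\nu_0:=(2\alpha/\pi)\mathbf 1_{[1/T,T]}$. Then $\psi_{\nu_0}(j\omega)$ lies between $0$ and $\alpha$, and tends to $\alpha$ locally uniformly as $T\to\infty$. So for large $T$ we have $|\vartheta+\psi_{\nu_0}|\le\pi/2-\delta$ at all $\omega>0$.

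Partition $[1/T,T]$ into small cells. Replace $\nu_0$ by a profile $\nu$ with the same integral on each cell and zero outside $[1/T,T]$. The kernels $t\mapsto\omega/(\omega^2+t^2)$ have Lipschitz constant at most $T^2$ on $[1/T,T]$. For a fine partition, therefore, $|\psi_\nu(j\omega)-\psi_{\nu_0}(j\omega)|\le\delta$ for all $\omega>0$. Lemma \ref{lem:phase} then gives a multiplier satisfying \eqref{eq:shifted}.
\end{proof}

\begin{example}
Consider
\[
G(s)=\frac{s-1}{(s+1)(s+3)(s+4)},\qquad\varphi(y)=\tanh(Ky),\quad K>12 .
\]
One pole lies in $\Omega_2$, and $\Re\{(1+j\omega/2)G(j\omega-2)\}=3/(2+2\omega^2)$. The Popov condition of degree $1$ thus holds for every $K$. All solutions are bounded, because $G$ is stable and $\varphi$ is bounded. The equilibria solve $12y=\tanh(Ky)$. Since $\chi_k(0)=12-k$, the origin is a saddle and the other two equilibria are stable. By Corollary \ref{cor:popov}, every solution converges to one of the three.

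For large $K$, however, this bistable system is not strictly $1$-dominant with any rate. Slopes near zero would require $1<\lambda<3$. The S-lemma would then give $\tau\ge0$ such that
\[
2x^\top P\big((A+\lambda I)x+Bu\big)-\tau u(u+KCx)
\]
is negative definite. This implies $\Re\{1+KG(j\omega-\lambda)\}>0$ for all $\omega$. But at $\omega=\sqrt K/2$ we have $KG(j\omega-\lambda)\to-4$ as $K\to\infty$, uniformly in $\lambda\in[1,3]$.
\end{example}

\section{Kalman's conjecture for one dominant pole}\label{sec:kalman}

\subsection{Order at most three}

We reflect the dominant roots in the shifted line, and then find a multiplier for a segment of Hurwitz cubics. The second step is a form of Barabanov's theorem \cite{barabanov}. We prove it directly, since the multiplier must belong to $\MM$.

\begin{theorem}\label{th:three}
Let $n\le3$, and let \eqref{eq:lure} be pointwise $1$-dominant with some rate $\lambda\ge0$. Then every bounded solution converges to an equilibrium.
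\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:three}]
By compactness of $[K_1,K_2]$ the rate can be increased slightly, so we assume $\lambda>0$. With the notation \eqref{eq:factor}, define the monic Hurwitz cubics
\[
P_1:=(s+\rho_2)(s+1)^{3-n}q_1,\qquad P_2:=(s+\rho_1)(s+1)^{3-n}q_2 .
\]
They satisfy
\[
\frac{P_2(j\omega)}{P_1(j\omega)}=\frac{\omega^2+\rho_1^2}{\omega^2+\rho_2^2}\,Z(j\omega-\lambda).
\]
By \eqref{eq:avoid}, no convex combination of $P_1$ and $P_2$ has an imaginary root, so all of them are Hurwitz. By Theorem \ref{th:main}, it suffices to find $M\in\MM$ with $\Re\{MP_2\overline{P_1}\}\ge0$ at $s=j\omega$, $\omega>0$.

Write $P_i(j\omega)=e_i(\omega^2)+j\omega\,o_i(\omega^2)$, where $e_i,o_i$ are real polynomials of degree at most one. Then $\Im\{P_2\overline{P_1}\}=\omega\,W(\omega^2)$, where $W:=e_1o_2-e_2o_1$ has degree at most two. If $W$ does not change sign on $(0,\infty)$, one of $M=\pm s$ works.

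Otherwise $W$ has a simple root $x_1>0$. The vectors $(e_i(x_1),o_i(x_1))$, $i=1,2$, are dependent. So the real plane spanned by $P_1,P_2$ contains a nonzero polynomial $Q_1=(s^2+x_1)L_1$ with $\deg L_1\le1$. If $\deg W=2$, the other root $x_2\ne x_1$ gives in the same way $Q_2=(s^2+x_2)L_2$. If $\deg W=1$, the vectors $(e_i',o_i')$ are dependent, and the plane contains a nonzero $Q_2=L_2$. In both cases $\deg L_2\le1$.

The polynomials $Q_1,Q_2$ are not proportional, and no multiple of either is a Hurwitz cubic. The coordinates in the basis $Q_1,Q_2$ therefore do not vanish along the segment from $P_1$ to $P_2$. After changing signs and exchanging $Q_1,Q_2$ if necessary,
\[
P_1=a_1Q_1+b_1Q_2,\qquad P_2=a_2Q_1+b_2Q_2,\qquad a_i,b_i>0,\quad a_1b_2>a_2b_1 .
\]
On the imaginary axis this gives $P_2\overline{P_1}=(a_1b_2-a_2b_1)\,Q_2\overline{Q_1}+V$, where
\[
V:=a_1a_2|Q_1|^2+b_1b_2|Q_2|^2+2a_2b_1\Re\{Q_2\overline{Q_1}\}\ge0,
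\]
because $(a_2b_1)^2\le a_1a_2b_1b_2$. The quotient $L_1/L_2$ is a real constant or a real M\"obius map. Hence $M:=\pm sL_1/L_2$ belongs to $\MM$ for a suitable sign. The product $MQ_2\overline{Q_1}$ is a real multiple of $j\omega|L_1|^2$. We conclude that $\Re\{MP_2\overline{P_1}\}=V\,\Re M\ge0$.
\end{proof}

\subsection{A periodic orbit in order four}

\begin{theorem}\label{th:four}
Let $\varphi(y)=2y+\sin y$ and $[K_1,K_2]=[1,3]$. There is a plant of order four for which \eqref{eq:lure} is pointwise $1$-dominant with a positive rate and has a nonconstant periodic solution.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:four}]
We perturb a conservative oscillator, by the method of Poincar\'e and Melnikov. The perturbation damps all constant-gain oscillations but excites high harmonics.

\underline{The oscillator}. For $a>0$, let $q$ solve $\ddot q+\varphi(q)=0$ with $q(0)=a$ and $\dot q(0)=0$. Let $T$ be its period and $\|\cdot\|$ the norm of $L^2(0,T)$. Put
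\[
J(a):=28\|\dot q\|^2-\|q^{(4)}\|^2 .
\]
As $a\to0$, $q/a$ tends to $\cos\sqrt3\,t$ together with its derivatives. Since $28>27$, we have $J(a)>0$ for small $a$.

For large $a$ we use $q^{(4)}=\dot q^2\sin q-\varphi'(q)\ddot q$ and $a^2-q^2\le\dot q^2\le3(a^2-q^2)$. These give $\|\dot q\|^2=O(a^2)$ and $\|\ddot q\|^2=\int_0^T\varphi'(q)\dot q^2dt=O(a^2)$, whereas
\[
\|\dot q^2\sin q\|^2\ge2\int_{-a}^a(a^2-q^2)^{3/2}\sin^2q\,dq\ge c\,a^4
\]
for some $c>0$. So we can fix $0<a_-<a_+$ with $J(a_-)>0>J(a_+)$.

\underline{The plant}. Let $e(s):=(s-R)(s+2R)$, with $R>0$ to be chosen. The linear map $Q\mapsto Q(s)e(-s)-Q(-s)e(s)$ sends real polynomials of degree at most five to odd polynomials of degree at most seven. Since $e(s)$ and $e(-s)$ are coprime, its kernel is spanned by $e$ and $s^2e$. It is therefore onto. Choose $Q$ with image $2s(28+s^6)$. Then $Q$ and $e$ are coprime, and $F:=Q/e$ satisfies
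\begin{equation}\label{eq:F}
\Im F(j\omega)=\frac{\omega\,(28-\omega^6)}{(\omega^2+R^2)(\omega^2+4R^2)} .
\end{equation}
Write $Q=Q_0-s^2Q_1$ with $\deg Q_i\le3$, and set
\[
d:=s^2e+\varepsilon Q_0,\qquad m:=e+\varepsilon Q_1 .
\]
Since $d-s^2m=\varepsilon Q$, these polynomials are coprime for small $\varepsilon>0$.

At $\varepsilon=0$ the roots of $\chi_k=(s^2+k)e+\varepsilon(Q_0+kQ_1)$ are $R$, $-2R$ and $\pm j\sqrt k$. The real part of the last two has $\varepsilon$-derivative $-\Im F(j\sqrt k)/(2\sqrt k)$, which is negative for all $k\in[1,3]$. So for small $\varepsilon>0$ the system is pointwise $1$-dominant with a small positive rate.

\underline{The orbit}. In the coordinates $(q,\dot q,\zeta)$, where $q:=e(D)\xi$ and $\zeta:=(\xi,\dot\xi)$, the system reads
\[
\ddot q+\varphi\big(q+\varepsilon Q_1(D)\xi\big)+\varepsilon Q_0(D)\xi=0,\qquad e(D)\xi=q .
\]
Here $Q_0(D)\xi$ and $Q_1(D)\xi$ are linear functions of the state. Consider the return map to the section $\{\dot q=0,\ q=a>0\}$. At $\varepsilon=0$ it fixes $a$ and is affine in $\zeta$, with eigenvalues $e^{RT}\neq1$ and $e^{-2RT}\ne1$. By the implicit function theorem, for small $\varepsilon$ and $a\in[a_-,a_+]$ there is a smooth choice of initial value $\zeta(a,\varepsilon)$ that is reproduced after one return.

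Along that solution, the energy $\dot q^2/2+\int_0^q\varphi$ changes by $-\varepsilon J_R(a)+O(\varepsilon^2)$, where
\[
J_R(a)=\int_0^T\dot q\,\big(Q_0(D)\xi+\varphi'(q)Q_1(D)\xi\big)\,dt
\]
is evaluated on the periodic solution at $\varepsilon=0$. Use $\varphi'(q)\dot q=-q^{(3)}$ and integrate by parts twice. With $\omega_l=2\pi l/T$ and the Fourier coefficients $\hat q_l$ of $q$, this gives
\[
J_R(a)=\int_0^T\dot q\;Q(D)\xi\,dt=T\sum_{l\in\mathbb Z}\omega_l\,\Im F(j\omega_l)\,|\hat q_l|^2 .
\]
By \eqref{eq:F} and dominated convergence, $4R^4J_R(a)\to J(a)$ as $R\to\infty$. Fix $R$ with $J_R(a_-)>0>J_R(a_+)$, and then take $\varepsilon>0$ small. The change of energy vanishes at some $a\in(a_-,a_+)$. On the section the energy is strictly increasing in $a$, so the corresponding solution is periodic.
\end{proof}

\section{Chaotic behavior with two dominant poles}\label{sec:chaos}

For $p=n=2$ the Poincar\'e--Bendixson theorem applies. One transient pole, however far to the left, is enough to destroy its conclusion.

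We say that a flow has a \emph{horseshoe} if a transversal section contains a compact set $\Lambda$ on which the return map is defined and continuous, maps $\Lambda$ into itself, and has the one-sided full shift on at least two symbols as a topological factor.

\begin{theorem}\label{th:chaos}
Let $0<\lambda_1<\lambda_2$. There are a plant of order three and a smooth nonlinearity with $\varphi(0)=0$ and $0\le\varphi'\le K<\infty$ such that:
\begin{enumerate}
\item[i)] for every rate $\lambda\in[\lambda_1,\lambda_2]$, the system \eqref{eq:lure} is pointwise $2$-dominant and satisfies the Popov and off-axis circle conditions of degree $2$;
\item[ii)] all solutions are bounded, and the origin is the only equilibrium;
\item[iii)] the flow has a horseshoe, and some limit set contains no equilibrium and is not a periodic orbit.
\end{enumerate}
\end{theorem}

The nonlinearity is a steep dead zone. An oscillation grows slowly until it hits the edge of the zone with a small speed $v$. The impact reduces its amplitude by an amount of order $v$, while the speed of the next impact is sensitive to amplitude changes of order $v^2$. This produces the stretching.

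\begin{proof}[Proof of Theorem \ref{th:chaos}]
Fix $b>\lambda_2$ and $a:=b+\lambda_1$. For small $\varepsilon>0$ put $\eta:=\varepsilon^2$ and
\begin{equation}\label{eq:plant}
G(s):=\frac{s+b}{\big((s-\eta)^2+1\big)(s+a)} .
\end{equation}
Let $r$ be smooth, with $r=0$ on $(-\infty,0]$, $0<r'\le1$ on $(0,\infty)$, and $r'=1$ on $[1,\infty)$. Put
\[
\varphi(y):=L\,r\big(L(y-1)\big)-L\,r\big(-L(y+2)\big),\qquad K:=L^2 .
\]
Thus $\varphi=0$ on $[-2,1]$. We choose first $\varepsilon$ small and then $L$ large. The constants in $O(\cdot)$ depend only on $a$ and $b$.

\underline{Proof of i)}. The poles of $G$ in $\Omega_\lambda$ are $\eta\pm j$. Division gives
\[
\frac1{G(s)}=s^2+(a-b-2\eta)s+\text{const}+\frac{c}{s+b},\qquad c=(a-b)\big((b+\eta)^2+1\big)>0 .
\]
Let $Y(\omega):=1/G(j\omega-\lambda)$ and $\delta:=b-\lambda>0$. Then $Y(0)>0$ and
\[
\Re Y=Y(0)-\omega^2\Big(1+\frac{c/\delta}{\delta^2+\omega^2}\Big),\qquad
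\Im Y=-\omega\Big(2\lambda-\lambda_1+2\eta+\frac{c}{\delta^2+\omega^2}\Big).
\]
With $\theta:=-\max\{1/\lambda_1,\,1/(b-\lambda_2)\}$ we obtain
\[
\Re\{(1+j\theta\omega)G(j\omega-\lambda)\}=\frac{\Re Y+\theta\omega\,\Im Y}{|Y|^2}\ge\frac{Y(0)}{|Y|^2}>0 .
\]
This proves the Popov condition, and hence pointwise $2$-dominance, for every $K$. Next, $Z(j\omega-\lambda)=1+K/Y(\omega)$ has positive imaginary part for $\omega>0$, and it is positive at $\omega=0$ and $\omega=\infty$. Its argument thus ranges over $[0,\vartheta_0]$ for some $\vartheta_0<\pi$. So \eqref{eq:off} holds with $\alpha=-\vartheta_0/2$.

\underline{Proof of ii)}. For large $K$ the coefficients of $\chi_K$ are positive, and its second Hurwitz determinant is $K(a-b-2\eta)+O(1)>0$. Hence $A-KBC$ is stable. Since $\varphi(y)-Ky$ is bounded, all solutions are bounded. An equilibrium satisfies $y+G(0)\varphi(y)=0$ with $G(0)>0$, so it is the origin.

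\underline{Modal coordinates}. The plant \eqref{eq:plant} has the realization
\[
\dot z=(\eta+j)z+\beta u,\qquad\dot w=-aw-\mu u,\qquad y=\Re z+w,\qquad(z,w)\in\mathbb C\times\RE ,
\]
where $\beta=O(1)$ and
\[
\Re\beta=\mu=\frac{a-b}{(a+\eta)^2+1}.
\]
Note that $\mu$ has a positive limit as $\varepsilon\to0$. We have $CB=0$ and $CAB=1$, and $v:=\dot y=\eta\Re z-\Im z-aw$. We use $(v,w)$ as coordinates on the plane $\{y=1\}$, and consider the transversal rectangle
\[
S:=\{y=1,\ \varepsilon\le v\le2\varepsilon,\ |w|\le\varepsilon^3\}.
\]
On $S$ we have $z=1-jv+O(\varepsilon^2)$.

\underline{The impact}. Start from $x_0\in S$ with speed $v$. In the variables $\tau=Lt$ and $h=L(y-1)$, and as long as $y>-2$,
\[
\frac{dh}{d\tau}=CAx,\qquad\frac{dx}{d\tau}=-B\,r(h)+\frac1L\,Ax,\qquad h(0)=0 .
\]
This system depends regularly on $1/L$. At $1/L=0$ it gives $d^2h/d\tau^2=-r(h)$. Then $h$ returns to $0$ in finite time with speed $-v$, and $x$ changes by $-B\int r(h)\,d\tau=-2vB$. Departure and return are transversal, and $S$ is compact. So for $L$ large enough the solution leaves $\{y>1\}$ at a point $x^+$ that depends continuously on $x_0$ and lies within $\varepsilon^3$ of $x_0-2vB$. Its coordinates satisfy
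\begin{equation}\label{eq:exit}
z^+=e^{\rho+j\phi},\quad\rho=-2\mu v+O(\varepsilon^2),\quad\phi=O(\varepsilon),\quad w^+=2\mu v+O(\varepsilon^3),\quad v^+<0 .
\end{equation}

\underline{The free flight}. Restart time at $x^+$. As long as $-2\le y\le1$,
\begin{equation}\label{eq:flight}
y(t)=e^{\rho+\eta t}\cos(t+\phi)+e^{-at}w^+ .
\end{equation}
For an integer $i$, let $t_i:=2\pi i-\phi$ and $\ell_i:=\rho+\eta t_i$. Thus $\ell_i$ is the logarithm of the amplitude after $i$ turns. It is a continuous function on $S$. Define
\[
I:=\{i\in\mathbb Z\mid\tfrac52\mu\le2\pi i\varepsilon\le\tfrac72\mu\},\qquad
S_i:=\{x_0\in S\mid\eta/4\le\ell_i\le3\eta\}.
\]
For small $\varepsilon$, the finite set $I$ has at least two elements. The sets $S_i$ are compact. They are disjoint, because $\ell_{i+1}-\ell_i=2\pi\eta$.

Let $i\in I$ and $x_0\in S_i$, so that $t_i$ is of order $1/\varepsilon$. The function \eqref{eq:flight} exceeds $-2$ on $[0,t_i]$. We claim that it is less than $1$ on $(0,t_i-\pi/2]$.
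\begin{itemize}
\item On $(0,1]$ this follows from $y(0)=1$, $\dot y(0)<0$ and $\ddot y=-\cos t+O(\varepsilon)<0$.
\item On $[1,\varepsilon^{-1/2}]$, \eqref{eq:exit} gives $y\le1-2\mu(1-e^{-a})v+O(\varepsilon^{3/2})<1$.
\item For $t\ge\varepsilon^{-1/2}$ we have $0<w(t)\le\varepsilon^4$. If also $t\le t_i-3\pi/2$, then $\rho+\eta t\le(3-3\pi/2)\eta<-\eta$, so $y\le e^{-\eta}+\varepsilon^4<1$.
\item On $[t_i-3\pi/2,\,t_i-\pi/2]$ the cosine is nonpositive, so $y\le\varepsilon^4$.
\end{itemize}
At $t_i$ the function \eqref{eq:flight} exceeds $1$. The solution therefore first returns to $\{y=1\}$ at a time $t_i-\Delta$, where $0<\Delta<\pi/2$ and
\[
e^{\ell_i-\eta\Delta}\cos\Delta=1+O(\varepsilon^4).
\]
This gives first $\Delta=O(\varepsilon)$ and then $\Delta^2/2=\ell_i+O(\varepsilon^3)$. The speed at the return is $\Delta+O(\varepsilon^2)$. Since $\ell_i\ge\varepsilon^2/4$, the return point $\Phi(x_0)=(v',w')$ satisfies
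\begin{equation}\label{eq:return}
v'=\sqrt{2\ell_i}+O(\varepsilon^2)>0,\qquad|w'|\le\varepsilon^4 .
\end{equation}
The return is transversal, so $\Phi$ and the return time are continuous on $S_i$.

\underline{Proof of iii)}. We use the crossing argument for topological horseshoes \cite{kennedy}. A \emph{crossing} is a path in $S$ that joins the sides $v=\varepsilon$ and $v=2\varepsilon$. Let $i\in I$. By \eqref{eq:exit},
\[
\ell_i\ge\tfrac12\mu\varepsilon+O(\varepsilon^2)>3\eta\quad\text{on }v=\varepsilon,\qquad
\ell_i\le-\tfrac12\mu\varepsilon+O(\varepsilon^2)<0\quad\text{on }v=2\varepsilon .
\]
Every crossing thus contains a subpath in $S_i$ that joins $\{\ell_i=3\eta\}$ and $\{\ell_i=\eta/4\}$. By \eqref{eq:return}, $v'>2\varepsilon$ at the first end and $v'<\varepsilon$ at the second. Hence, for every $i\in I$, every crossing contains a subpath in $S_i$ whose image under $\Phi$ is again a crossing.

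By induction and compactness, for every sequence $(i_l)\in I^{\mathbb N}$ there is a point $x_0$ with $\Phi^l(x_0)\in S_{i_l}$ for all $l\ge0$. Let $\Lambda$ be the compact set of points whose forward iterates all lie in $\bigcup_{i\in I}S_i$. The itinerary map $\Lambda\to I^{\mathbb N}$ is continuous and onto, and it carries $\Phi$ to the shift. This is the horseshoe.

Finally, take $x_0\in\Lambda$ whose itinerary contains every finite word infinitely often. Its solution stays in the union of the arcs from $x$ to $\Phi(x)$, $x\in\Lambda$. This union is compact and contains no equilibrium. The limit set of the solution contains points of $\Lambda$ with every itinerary. It is therefore not a periodic orbit, which would meet $S$ in finitely many points.
\end{proof}

\begin{remark}
The plant \eqref{eq:plant} has relative degree two and no zero in $\Omega_\lambda$. By \cite[Table 1]{mfs}, this configuration is incompatible with $2$-passivity. Here it is compatible with $2$-dominance of the linear loop for every gain $k\ge0$. Theorem \ref{th:chaos} shows that, for these plants, the exclusion reflects the dynamics and is not a limitation of quadratic storage functions.
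\end{remark}

\section{Conclusions}

For scalar, time-invariant, slope-restricted feedback, the classical refinements of the circle criterion behave differently in the two cases of interest for dominance analysis. With one dominant pole, a multiplier in $\MM$ on the shifted line forces bounded solutions to converge, and up to order three the root locus alone suffices. With two dominant poles, chaos is not excluded by the Popov condition, the off-axis circle condition, or a wide gap in the root locus.

Two questions remain open. The proof of Theorem \ref{th:transfer} uses the phase representation of $\MM$, and we do not know whether Theorem \ref{th:main} holds for arbitrary Zames--Falb multipliers. Also, the invariant sets in Theorems \ref{th:four} and \ref{th:chaos} are not shown to be attracting, so the critical orders may be different for the behavior of almost all solutions.

\end{document}
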